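\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Rnn}{R_{\mathrm{NN}}}
\newcommand{\Rhat}{\widehat{R}_n}
\newcommand{\one}{\mathbf{1}}

\title{Exact Universal Thresholds for Interpolation\\ and Benign Overfitting of Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many features a linear classifier needs in order to fit $n$ noisy labels, and how many it needs in order to fit them benignly. No feature map can interpolate with asymptotically fewer than $n\Rnn$ features, where $\Rnn$ is the limiting error of the nearest neighbor rule. This extends Cover's capacity theorem from fair coin tosses to arbitrary independent labels. If the Bayes classifier is unique and has error $R_\star$, then no feature map and no algorithm can combine training error $r<R_\star$ with vanishing excess test error using asymptotically fewer than $2n(R_\star-r)$ features. Both statements follow from non-asymptotic bounds which assume nothing about the features.

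A single family of polynomial features attains both thresholds for every distribution with non-atomic inputs. The excess overparametrization needed for benign interpolation, which is unbounded in regression, is therefore exactly $2R_\star/\Rnn\in(1,2)$ in classification.
\end{abstract}

\section{Introduction}

A predictor can fit noisy training labels exactly and still be nearly optimal on new data \cite{bhm,bllt}. For least squares, the cost of such benign overfitting in model size is known in great generality. Building on bounds for interpolating predictors \cite{mvss,holz}, Ghosh and Belkin \cite{gb} considered linear predictors with $p$ features whose training loss on $n$ samples is at most $\tau<1$ times the noise level $\sigma^2$. They showed that the expected excess loss is at least $\sigma^2(n/p)(1-\sqrt\tau)^2$ for every algorithm and every non-degenerate feature map. Thus interpolation takes $n$ features, and benign interpolation takes $p/n\to\infty$. They left the extension to classification open.

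In classification even the first of these two numbers is not obvious. When the labels are fair coin tosses, Cover's theorem \cite{cover} places the interpolation threshold at $p=n/2$ for all features in general position. When the labels carry signal, the threshold depends on the features, and it has been computed for Gaussian features and for models which behave like them \cite{cs,mrsy,mrss}. In these models the maximum margin classifier again needs $p/n\to\infty$ to approach the Bayes error \cite{mrsy,mrss}. Such results do not say which requirements come from the learning problem and which come from the chosen features and algorithm.

This paper answers that question. We find the smallest number of features, over all feature maps and all algorithms, that allows interpolation, and the smallest number that allows benign overfitting. Both answers are exact to leading order, and both hold for each individual distribution rather than in a minimax sense.

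The setting is binary classification with i.i.d.\ samples $(x_i,y_i)_{i=1}^n$ from a distribution $P$ on $\R^d\times\{\pm1\}$. Let $\pi(x)=\P(y=1\mid x)$, let $h_\star$ be the Bayes classifier, and let $\eta=\min(\pi,1-\pi)$ be the noise rate. Two numbers will matter:
\[
R_\star:=\E\,\eta(x),\qquad \Rnn:=\E\big[2\eta(x)(1-\eta(x))\big]=\tfrac12\,\E\,\mathrm{Var}(y\mid x).
\]
The first is the Bayes error, which we assume is positive. The second is the limiting error of the nearest neighbor rule, computed by Cover and Hart \cite{ch}. Given a Borel feature map $\phi:\R^d\to\R^p$, the training error, test error and excess error of $\beta\in\R^p$ are
\[
\Rhat(\beta):=\frac1n\sum_{i=1}^n\one\{y_i\beta^\top\phi(x_i)\le0\},\qquad
R(\beta):=\P\big(y\,\beta^\top\phi(x)\le0\big),\qquad \cE(\beta):=R(\beta)-R_\star .
\]
We say that $\beta$ \emph{interpolates} if $\Rhat(\beta)=0$, and that the data are \emph{separable} if some $\beta$ interpolates.

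Suppose that the law of $x$ has no atoms. Our main result (Corollary~\ref{cor:main}) is that the least number of features for which the data are separable with high probability is
\begin{equation}\label{eq:int}
p_{\mathrm{int}}=\big(\Rnn+o(1)\big)\,n .
\end{equation}
If moreover $\P(\eta(x)=1/2)=0$, the least number for which some algorithm achieves both $\Rhat\le r$ and $\cE\to0$ is
\begin{equation}\label{eq:ben}
p_{\mathrm{ben}}(r)=\big(2(R_\star-r)+o(1)\big)\,n,\qquad 0\le r<R_\star .
\end{equation}

\begin{remark}
A label with noise rate $\eta$ can be generated by tossing a fair coin with probability $2\eta$ and using the Bayes label otherwise. Cover's theorem, applied to the coin tosses alone, gives $p_{\mathrm{int}}\ge(1-o(1))nR_\star$. A bound of the same order follows from halfspace depth \cite{hlo}. For small noise the coin toss bound captures only half of the truth, and it cannot distinguish \eqref{eq:int} from \eqref{eq:ben}. The missing part is the cost of the remaining labels, even though all of them agree with $h_\star$.
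\end{remark}

We discuss what these formulas say and how they relate to earlier work.

\paragraph{Comparison with regression.}
Ghosh and Belkin measure excess overparametrization as the number of parameters relative to the minimum needed just to fit the data. For benign interpolation in classification this ratio is
\[
\frac{p_{\mathrm{ben}}(0)}{p_{\mathrm{int}}}\longrightarrow\frac{2R_\star}{\Rnn}\in(1,2).
\]
So their qualitative conclusion survives: benign interpolation always takes strictly more features than interpolation. The factor, however, is bounded, and it is exactly the slack in the Cover--Hart inequality $\Rnn\le2R_\star$. For example, if $10\%$ of the labels are flipped at random, then interpolation takes $0.18n$ features and benign interpolation takes $0.2n$. In particular, the requirement $p/n\to\infty$ of \cite{mrsy,mrss} does not extend to all linear classifiers.

\paragraph{Comparison at interpolation.}
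The lower bound in \eqref{eq:int} holds for fixed designs. Any $n$ points in $\R^p$ with independent labels are unlikely to be separable once
\[
p\le\frac{1-\delta}{2}\sum_{i=1}^n\mathrm{Var}(y_i).
\]
Cover's threshold is the case $\mathrm{Var}(y_i)=1$. Separability also decides whether the maximum likelihood estimate in logistic regression exists \cite{aa}. Cand\`es and Sur \cite{cs} found the phase transition for Gaussian designs. Finite-sample conditions are known up to constant factors for Gaussian designs and up to logarithmic factors for regular ones \cite{clm}. We obtain a sufficient condition for existence which applies to every design in general position, with the best possible constant (Remarks~\ref{rem:mle} and \ref{rem:fixed}).

\paragraph{Between the two thresholds.}
For $n\Rnn<p<2nR_\star$, interpolation is possible but necessarily harmful, and we quantify the harm. With a constant noise rate $\eta$ and $p=2(1-\delta)\eta n$ for small $\delta$, the best excess error of an interpolating classifier is $(1-2\eta)\delta^2$ up to absolute constants (Theorem~\ref{thm:between}).

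\paragraph{Extremal features and methods.}
In regression the universal bound is asymptotically attained by Gaussian features. Here it is attained by polynomials in one variable, that is, by the moment curve. This recalls the upper bound theorem for polytopes \cite{mcmullen}. Indeed, for a constant noise rate, and for \eqref{eq:ben}, that theorem and its sampling consequences \cite{clarkson,ww} could replace our geometric input. For a varying noise rate, counting all faces of a polytope is not enough, because the faces that matter can be an exponentially small fraction of the total. Our main tool is an upper bound theorem in which different vertices carry different probabilities (Proposition~\ref{prop:ubt}).

Its proof uses face rings, as in \cite{stanley}, together with van Kampen's obstruction \cite{vk} and the anisotropy method of Papadakis and Petrotou \cite{pp}. The link between face rings and embeddability is developed in \cite{adi}. The algebraic fact we need, Lemma~\ref{lem:vanish}, appears for a single color in \cite[Section 8]{links}. Colored anisotropy for spheres is due to Oba \cite{oba}, who notes its relevance to the embeddability questions of \cite{knn}. We claim no novelty for that lemma, but we prove it in full in the form we use. The upper bound in \eqref{eq:ben} uses the inflated histograms of M\"ucke and Steinwart \cite{ms}.

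\section{Universal Lower Bounds}\label{sec:lower}

We begin with interpolation. The feature vectors are arbitrary, so they may be random or may depend on all of the unlabeled inputs.

\begin{theorem}[Universal Interpolation Bound]\label{thm:int}
Let $z_1,\dots,z_n\in\R^p$, let $y_1,\dots,y_n\in\{\pm1\}$ be independent with $\P(y_i=1)=\pi_i$, and let $V=\sum_i2\pi_i(1-\pi_i)$. If $\delta\in(0,1)$ and $p\le(1-\delta)V$, then
\[
\P\big(\exists\beta:\ y_i\beta^\top z_i>0\ \text{for all } i\big)\le\frac5\delta\exp\Big(-\frac{\delta^3V}{160}\Big).
\]
\end{theorem}

\begin{remark}\label{rem:mle}
Suppose that any $p$ of the $z_i$ are linearly independent. The logistic maximum likelihood estimate exists unless some $\beta\ne0$ satisfies $y_i\beta^\top z_i\ge0$ for all $i$ \cite{aa}. Such a $\beta$ is orthogonal to at most $p-1$ of the $z_i$, so it can be perturbed into a strict separator. Hence Theorem~\ref{thm:int} also bounds the probability that the estimate fails to exist, whether or not the model is well specified.
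\end{remark}

To bring in the test error, call a label \emph{noisy} if $y_i\ne h_\star(x_i)$, and let $K$ be the number of noisy labels. Thus $K$ is binomial with mean $nR_\star$. Define
\[
A_\beta:=\{x:h_\star(x)\beta^\top\phi(x)\le0\},\qquad D(\beta):=\P\big(x\in A_\beta\mid y\ne h_\star(x)\big).
\]
We have $\cE(\beta)\ge\E[(1-2\eta)\one_{A_\beta}]$ and $\P(A_\beta)\ge2\E[\eta\one_{A_\beta}]=2R_\star D(\beta)$. Therefore
\begin{equation}\label{eq:excess}
\cE(\beta)\ge\gamma\big(2R_\star D(\beta)-\P(1-2\eta(x)<\gamma)\big)\qquad\text{for all }\gamma>0 .
\end{equation}
If $\eta$ is constant, then simply $\cE(\beta)\ge(1-2\eta)D(\beta)$.

\begin{theorem}[Universal Trade-off]\label{thm:trade}
For every $P$ with $R_\star>0$ and every feature map $\phi:\R^d\to\R^p$, the following hold conditionally on $K$.
\begin{enumerate}
\item Let $\varepsilon\in(0,1)$. With probability at least $1-e^{-K}$, every $\beta$ with $D(\beta)\le\varepsilon$ satisfies
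\[
\Rhat(\beta)+\frac{p+5}{2n}\ \ge\ \frac Kn\Big(1-\frac5{\log(1/\varepsilon)}\Big).
\]
\item Let $\delta\in(0,1)$ and $p+5\le2(1-\delta)K$. With probability at least $1-e\sqrt K\,e^{-\delta K/2}$, every interpolating $\beta$ satisfies $D(\beta)>\delta^2/100$.
\end{enumerate}
\end{theorem}

Both statements are uniform in $\beta$, so they cover every algorithm, including one that knows $P$. A random feature map which is independent of the data is covered by conditioning on it.

\subsection{Proof of Theorem~\ref{thm:int}}\label{sec:proof}

We first replace the random labels by a random face of a simplicial complex. We then bound the probability of a random face in any complex that can be drawn in low dimension.

Let $\cH\subseteq\{\pm1\}^n$. Call a pair $(T,M)$ of disjoint subsets of $[n]$ \emph{realized} if every sign pattern on $T$ is attained by some $h\in\cH$ which equals $+1$ on $M$. The first lemma is a weighted form of the induction behind Sauer's lemma \cite{sauer}.

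\begin{lemma}[Labels to Shattered Sets]\label{lem:shatter}
Let the $y_i$ be independent with $\P(y_i=-1)=\eta_i\le1/2$, and let $0\le m_i\le1-2\eta_i$. Independently for each $i$, put $i$ in $T$ with probability $\eta_i$, in $M$ with probability $m_i$, and otherwise in neither. Then $\P(y\in\cH)\le\P((T,M)\text{ is realized})$.
\end{lemma}

\begin{proof}
Call a word in $\{+,-,*,\circ\}^n$ satisfied if, however its $*$'s are replaced by signs, some $h\in\cH$ agrees with the result outside the $\circ$'s. Fix all letters except the $i$th. Let $I_+,I_-,I_*,I_\circ$ indicate whether the word is satisfied for the four values of that letter. Then $I_*=\min(I_+,I_-)$ and $I_\circ\ge\max(I_+,I_-)$, so
\[
(1-\eta_i)I_++\eta_iI_-=\eta_i(I_++I_-)+(1-2\eta_i)I_+\le\eta_iI_*+m_iI_++(1-\eta_i-m_i)I_\circ .
\]
Start from the random word $y$ and apply this inequality to each coordinate in turn.
\end{proof}

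A \emph{complex} on a finite set $S$ is a family $\Delta$ of subsets, called faces, which is closed under taking subsets. We say that $\Delta$ can be \emph{drawn} in $\R^q$ if there are points $z_v\in\R^q$, $v\in S$, such that disjoint faces have disjoint convex hulls.

In the next two statements $S$ is partitioned into color classes $S_1,\dots,S_m$ of sizes $n_1,\dots,n_m$, and $j_1,\dots,j_m$ are positive integers with sum $j$. Color the indices $i\in[2j]$ as well, giving color $c$ to $2j_c$ of them. Let $a_{iv}$ be an indeterminate if $i$ and $v$ have the same color, and let $a_{iv}=0$ otherwise. Let $\F$ be the field of rational functions in these indeterminates over $\F_2$. The ring $\F[X]=\F[X_v:v\in S]$ is graded by \emph{multidegree}, the vector of degrees in the $m$ colors. Let $I_\Delta$ be the ideal spanned by the monomials whose support is not a face, and put $f_i=\sum_va_{iv}X_v$. The following lemma is proved in Appendix~\ref{app:missing}.

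\begin{lemma}[Vanishing]\label{lem:vanish}
If $\Delta$ can be drawn in $\R^{2j-2}$, then $I_\Delta+(f_1,\dots,f_{2j})$ contains every monomial of multidegree $(j_1,\dots,j_m)$.
\end{lemma}

The hypothesis involves only the sum $j$. We may therefore divide the dimension among the colors as we please, and this is why the costs of different noise levels will add up.

\begin{proposition}[Weighted Upper Bound Theorem]\label{prop:ubt}
Suppose that $\Delta$ can be drawn in $\R^{2j-2}$. Let $T$ contain each $v\in S_c$ independently with probability $\theta_c\in(0,1]$. For any $s_c\in(0,1]$, writing $g_c=1-\theta_c+\theta_cs_c$, we have
\[
\P(T\in\Delta)\le\sum_{c=1}^m g_c^{\,n_c}\,(s_cg_c)^{-(j_c+1)} .
\]
\end{proposition}

\begin{proof}
If $n_c<2j_c$ for some $c$, then the $c$th term is at least $(g_c/s_c)^{j_c+1}\ge1$. So assume that $n_c\ge2j_c$ for all $c$. By continuity we may also assume that $\theta_c<1$ for all $c$.

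For a graded quotient $B$ of $\F[X]$ write $H(B)=\sum_\alpha\dim(B_\alpha)\prod_c\theta_c^{\alpha_c}$, where $\alpha$ runs over multidegrees. The series converges. Grouping monomials by their support gives
\[
H(\F[X]/I_\Delta)=\sum_{\sigma\in\Delta}\prod_c\Big(\frac{\theta_c}{1-\theta_c}\Big)^{|\sigma\cap S_c|}
=\P(T\in\Delta)\prod_c(1-\theta_c)^{-n_c}.
\]
If $f$ is a linear form in the variables of color $c$, then $H(fB)\le\theta_cH(B)$, and so $H(B/fB)\ge(1-\theta_c)H(B)$. Applying this to $f_1,\dots,f_{2j}$ in turn, we find that $A=\F[X]/(I_\Delta+(f_1,\dots,f_{2j}))$ satisfies
\begin{equation}\label{eq:hilb}
\P(T\in\Delta)\le H(A)\prod_c(1-\theta_c)^{n_c-2j_c}.
\end{equation}
The $f_i$ are linearly independent, so $A$ is a quotient of a polynomial ring with $n_c-2j_c$ variables of color $c$. It follows that
\[
\dim(A_\alpha)\prod_c\theta_c^{\alpha_c}(1-\theta_c)^{n_c-2j_c}\le\prod_c\P(G_c=\alpha_c),
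\]
where $G_c$ is the number of successes before the $(n_c-2j_c)$th failure in independent trials with success probability $\theta_c$. By Lemma~\ref{lem:vanish}, $A_\alpha=0$ whenever $\alpha_c\ge j_c$ for all $c$. Hence the right side of \eqref{eq:hilb} is at most $\sum_c\P(G_c<j_c)$.

Finally, $G_c<j_c$ exactly when the first $n_c-j_c-1$ trials contain at most $j_c-1$ successes. By Markov's inequality this has probability at most $s_c^{-(j_c-1)}g_c^{\,n_c-j_c-1}$, which is at most the $c$th term in the statement.
\end{proof}

Combining these two steps gives the inequality from which both theorems follow.

\begin{proposition}[Probability of Separability]\label{prop:sep}
Let $z_i\in\R^p$, let the $y_i$ be independent with $\P(y_i=1)=\pi_i$, and put $\eta_i=\min(\pi_i,1-\pi_i)$. Let $C_1,\dots,C_m$ be disjoint subsets of $[n]$, and let $\theta_c\in(0,1]$ satisfy $\eta_i/(1-\eta_i)\le\theta_c$ for $i\in C_c$. For any positive integers $j_c$ with $2\sum_cj_c\ge p+2$ and any $s_c\in(0,1]$,
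\[
\P(\text{separable})\le\sum_{c=1}^m\big[s_c(1-\theta_c+\theta_cs_c)\big]^{-(j_c+1)}\prod_{i\in C_c}(1-\eta_i+\eta_is_c).
\]
\end{proposition}

\begin{proof}
Discard the points outside $\bigcup_cC_c$, which preserves separability. Replacing $(z_i,y_i)$ by $(-z_i,-y_i)$ where needed, we may assume that $\P(y_i=-1)=\eta_i$. Let $\cH$ be the set of separable labelings. Apply Lemma~\ref{lem:shatter} with $m_i=\eta_i(1-\theta_c)/\theta_c\le1-2\eta_i$ for $i\in C_c$.

Condition on $S=T\cup M$. The elements of $S_c=S\cap C_c$ then lie in $T$ independently with probability $\theta_c$. The family
\[
\Delta_S=\{\sigma\subseteq S:(\sigma,S\setminus\sigma)\text{ is realized}\}
\]
is a complex. For each face $\sigma$, some $\beta$ has $\beta^\top z_i<0$ on $\sigma$ and $\beta^\top z_i>0$ on $S\setminus\sigma$. So the points $z_i$ draw $\Delta_S$ in $\R^p\subseteq\R^{2j-2}$, and Proposition~\ref{prop:ubt} applies. It remains to average over $S$. Each $i\in C_c$ belongs to $S$ independently with probability $\eta_i/\theta_c$, so $\E\,g_c^{|S_c|}=\prod_{i\in C_c}(1-\eta_i+\eta_is_c)$.
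\end{proof}

We now group the points by noise rate and give each group slightly less dimension than it needs.

\begin{proof}[Proof of Theorem~\ref{thm:int}]
Let $m=\lceil4/\delta\rceil\le5/\delta$ and $L=\delta^3V/160$. We may assume that $\delta^2V\ge88$, since otherwise the claimed bound exceeds $1$. For $c\in[m]$ define
\[
\theta_c=\frac cm,\qquad C_c=\Big\{i:\frac{c-1}m<\frac{\eta_i}{1-\eta_i}\le\frac cm\Big\},\qquad \lambda_c=\frac1{1+\theta_c}\sum_{i\in C_c}\eta_i .
\]
For $i\in C_c$ we have $1\le(1+\theta_c)(1-\eta_i)\le1+1/m$. Hence $(1-1/m)V\le2\sum_c\lambda_c\le V$. Put
\[
j_c=\big\lfloor(\sqrt{\lambda_c}-\sqrt L)_+^2\big\rfloor-1\ \ge\ \lambda_c-2\sqrt{\lambda_cL}-2,
\]
and keep only the classes with $j_c\ge1$. Dropping the others can only increase $\sum_cj_c$. By the Cauchy--Schwarz inequality,
\[
2\sum_{c\text{ kept}}j_c\ \ge\ V-\frac Vm-\sqrt{8mVL}-4m\ \ge\ V-\frac{\delta V}4-\frac{\delta V}2-\frac{20}\delta\ \ge\ p+2,
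\]
where the last step uses $\delta V/4\ge22/\delta$.

For a kept class let $u=\sqrt{L/\lambda_c}\in(0,1)$ and $s_c=1-u$, so that $j_c+1\le(1-u)^2\lambda_c$. Since $-\log[(1-u)(1-\theta_cu)]\le(1+\theta_c)u/(1-u)$, the logarithm of the $c$th term in Proposition~\ref{prop:sep} is at most
\[
(1+\theta_c)\,u(1-u)\lambda_c-(1+\theta_c)\,u\lambda_c=-(1+\theta_c)u^2\lambda_c\le-L .
\]
The probability of separability is therefore at most $me^{-L}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trade}}

A classifier which is close to $h_\star$ and fits many noisy labels gives a halfspace of small measure containing many sample points. Such a halfspace has a fair chance of missing a large additional sample, and Proposition~\ref{prop:sep} limits how often that can happen.

\begin{lemma}[Small Halfspaces]\label{lem:cap}
Let $z_1,\dots,z_k$ be i.i.d.\ from a distribution $\nu$ on $\R^p$, and let $J=\lceil p/2\rceil+2$. Let $\varepsilon,\theta\in(0,1)$, and let $\ell$ be a positive integer with $s:=k/(\ell\theta)\le1$. Then
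\[
\P\Big(\exists\beta:\ \max_{i\le k}\beta^\top z_i<0,\ \ \nu\{z:\beta^\top z\le0\}\le\varepsilon\Big)\le e\sqrt k\;(1-\varepsilon)^{-\ell}\,(1-\theta)^{-J}\,s^{k-J}.
\]
\end{lemma}

\begin{proof}
Let $N=k+\ell$ and draw $z_{k+1},\dots,z_N$ independently from $\nu$. Let $q$ be the probability that some $\beta$ is negative on the first $k$ points and positive on the others. Given any $z_1,\dots,z_k$ in the event of the lemma, this happens with probability at least $(1-\varepsilon)^\ell$. So it suffices to show that $q\le e\sqrt k\,(1-\theta)^{-J}s^{k-J}$.

Give the $N$ points independent labels which equal $-1$ with probability $\theta/(1+\theta)$. Use exchangeability on the left below. On the right, use Proposition~\ref{prop:sep} with one class and $j_1=J-1$:
\[
q\binom Nk\frac{\theta^k}{(1+\theta)^N}\le\P(\text{separable})\le[s(1-\theta)]^{-J}\frac{(1+\theta s)^N}{(1+\theta)^N}.
\]
Since $\theta s=k/\ell$, this rearranges to
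\[
q\le(1-\theta)^{-J}s^{k-J}\,\frac{G(k)G(\ell)}{G(N)},\qquad G(a):=\frac{a!\,e^a}{a^a}.
\]
The function $G$ is increasing and $G(k)\le e\sqrt k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trade}]
Condition on which labels are noisy. For the noisy indices, the vectors $z_i=h_\star(x_i)\phi(x_i)$ are i.i.d.\ from the law $\nu$ of $h_\star(x)\phi(x)$ given $y\ne h_\star(x)$. The classifier $\beta$ fits the noisy label $y_i$ exactly when $\beta^\top z_i<0$, and $D(\beta)=\nu\{z:\beta^\top z\le0\}$. Note also that $3\le J\le(p+5)/2$.

For the first claim we may assume that $\varepsilon\le1/2$, since otherwise its right side is not positive. Let $k=J+\lceil5K/\log(1/\varepsilon)\rceil$. It suffices to show that, with probability at least $1-e^{-K}$, no $\beta$ with $D(\beta)\le\varepsilon$ fits $k$ noisy labels. This is trivial if $k>K$, so assume that $K\ge k$, and hence $K\ge4$. Take $\theta=1/2$ and $\ell=\lceil k/\varepsilon\rceil$. Then $s\le2\varepsilon$ and $(1-\varepsilon)^{-\ell}\le2\cdot4^k$. By Lemma~\ref{lem:cap} and a union bound over sets of $k$ noisy labels, the probability of failure is at most
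\[
2^K\cdot2e\sqrt k\cdot8^k\varepsilon^{k-J}\le(16e)^Ke^{-5K}\le e^{-K}.
\]

For the second claim take $k=K$, $\ell=K\lceil10/\delta\rceil$, $\theta=eK/\ell$ and $\varepsilon=\delta^2/100$. Then $s=1/e$, $\theta\le0.272\,\delta$, $\ell\le11K/\delta$ and $J\le(1-\delta)K$. The bound in Lemma~\ref{lem:cap} is at most $e\sqrt K$ times the exponential of
\[
\frac{\ell\varepsilon}{1-\varepsilon}+\frac{K\theta}{1-\theta}-\delta K\le(0.112+0.374-1)\,\delta K\le-\frac{\delta K}2 .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:nonlinear}
Linearity was used only to draw $\Delta_S$. Both theorems remain true for a nonlinear score $f_\beta(x)$, continuous in $\beta\in\R^p$ and Borel in $x$, provided that the parameters interpolating any finite labeled sample form an empty or contractible set.

To see this, orient the scores as in Proposition~\ref{prop:sep}. For faces $\sigma\subseteq\sigma'$ of $\Delta_S$, let $U(\sigma,\sigma')$ be the set of $\beta$ whose score is negative on $\sigma$ and positive on $S\setminus\sigma'$. It is nonempty, hence contractible. Working up through the skeleta, map each simplex $\sigma_0\subset\dots\subset\sigma_k$ of the barycentric subdivision continuously into $U(\sigma_0,\sigma_k)$. A point of the face $\sigma$ is sent to a parameter whose score is negative somewhere on $\sigma$ and positive outside $\sigma$. So disjoint faces have disjoint images. By Remark~\ref{rem:cont}, such a map can replace a drawing in Lemma~\ref{lem:vanish}.

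Thus a nonlinear model can beat either threshold only if some of its solution sets fail to be contractible.
\end{remark}

\section{Upper Bounds for Polynomial Features}\label{sec:upper}

We now show that the lower bounds are exact. Define $t:\R^d\to[0,1]$ by applying the logistic function to each coordinate and interleaving the binary digits of the results. This map is Borel and injective. The law of $t(x)$ has no atoms if the law $P_X$ of $x$ has none, and it has a density if $P_X$ does. The \emph{polynomial features} are
\[
\phi(x)=\big(1,\,t(x),\,\dots,\,t(x)^{p-1}\big).
\]
They do not depend on $P$. Apart from the break points themselves, they represent every classifier which changes sign at most $p-1$ times as a function of $t$. Below, ``with high probability'' means with probability tending to $1$ as $n\to\infty$.

\begin{theorem}[Polynomial Features]\label{thm:poly}
Suppose that $P_X$ has no atoms and $p/n\to\kappa$, and use the polynomial features.
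\begin{enumerate}
\item If $\kappa>\Rnn$, then the data are separable with high probability.
\item If $0\le r<R_\star$ and $\kappa>2(R_\star-r)$, then there is an algorithm whose output $\hat\beta$ satisfies $\Rhat(\hat\beta)\le r$ with high probability and $\cE(\hat\beta)\to0$ in probability. The algorithm uses no knowledge of $\pi$. If $P_X$ has a density, it uses no knowledge of $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $t$ is a Borel injection, $\pi$ is a Borel function of $t(x)$. We may therefore assume that $x=t(x)\in[0,1]$.

For the first claim, sort the inputs and let $N_n$ be the number of consecutive pairs with different labels. The data are separable if $N_n\le p-1$, so it suffices to show that $N_n/n\to\Rnn$ in probability. Suppose first that $\pi$ is a step function. Given the inputs, $N_n$ has mean $\sum_i2\pi(x_i)(1-\pi(x_i))+O(1)$. Its conditional variance is at most $3n$, because disjoint pairs are independent. The convergence follows.

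In general, choose a step function $\tilde\pi$ with $\E|\pi-\tilde\pi|\le\gamma$, and couple the two sets of labels so that each label differs with probability at most $\gamma$. Changing one label changes $N_n$ by at most $2$, and replacing $\pi$ by $\tilde\pi$ changes $\Rnn$ by at most $2\gamma$. Now let $\gamma\to0$.

For the second claim, divide $[0,1]$ into $b=\lceil\sqrt n\rceil$ equal bins and let $\hat h$ be the majority vote in each bin. It minimizes the training error among the $2^b$ classifiers which are constant on bins. By Hoeffding's inequality, training and test errors are uniformly close on this class. Its best test error tends to $R_\star$, since $h_\star$ can be approximated by step functions and $P_X$ has no atoms. So both errors of $\hat h$ tend to $R_\star$ in probability.

Choose widths $w_n>0$ such that the largest $P_X$-measure of a union of $n$ intervals of length $w_n$ tends to $0$. This is possible because $P_X$ has no atoms, and $w_n=n^{-2}$ works for every $P_X$ with a density. Select $\lfloor(p-b)/2\rfloor$ of the training points misclassified by $\hat h$, or all of them if there are fewer. Around each one, reverse $\hat h$ on an interval of length at most $w_n$. Take these intervals disjoint and free of other training points and of bin endpoints.

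The resulting classifier has at most $p-1$ sign changes, so it is represented by some $\hat\beta$. Its test error exceeds that of $\hat h$ by $o(1)$. Its training error is either $0$ or $R_\star-\kappa/2+o_{\P}(1)$, and $R_\star-\kappa/2<r$.
\end{proof}

\begin{remark}\label{rem:fixed}
The threshold in Theorem~\ref{thm:int} is also sharp for every choice of $\pi_1,\dots,\pi_n$. Sort them and take $z_i=(1,i,\dots,i^{p-1})$. The number of label changes has mean
\[
\sum_{i<n}\big[\pi_i(1-\pi_i)+\pi_{i+1}(1-\pi_{i+1})+(\pi_{i+1}-\pi_i)^2\big]\le V+1
\]
and variance at most $3(V+1)$. So the data are separable with probability tending to $1$ if $p\ge(1+\delta)V$ and $V\to\infty$.
\end{remark}

We can now state \eqref{eq:int} and \eqref{eq:ben} precisely.

\begin{corollary}[Exact Thresholds]\label{cor:main}
Suppose that $P_X$ has no atoms and $p/n\to\kappa$.
\begin{enumerate}
\item If $\kappa<\Rnn$, then for every sequence of feature maps the probability of separability tends to $0$. If $\kappa>\Rnn$, then for the polynomial features it tends to $1$.
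\item Suppose also that $\P(\eta(x)=1/2)=0$, and let $0\le r<R_\star$. If $\kappa<2(R_\star-r)$, then there is $c=c(P,\kappa,r)>0$ such that, for every sequence of feature maps, with high probability all $\beta$ with $\Rhat(\beta)\le r$ have $\cE(\beta)\ge c$. If $\kappa>2(R_\star-r)$, then with the polynomial features some algorithm achieves $\Rhat\le r$ with high probability and $\cE\to0$ in probability.
\end{enumerate}
\end{corollary}

\begin{proof}
The positive statements are Theorem~\ref{thm:poly}. For the first negative statement, apply Theorem~\ref{thm:int} given the inputs and note that $V/n\to\Rnn$.

For the second, choose $\varepsilon$ with $5R_\star/\log(1/\varepsilon)<R_\star-r-\kappa/2$. Since $K/n\to R_\star$, Theorem~\ref{thm:trade} shows that with high probability $\Rhat(\beta)\le r$ implies $D(\beta)>\varepsilon$. Choose $\gamma>0$ with $\P(1-2\eta<\gamma)\le R_\star\varepsilon$. Then \eqref{eq:excess} gives $\cE(\beta)\ge\gamma R_\star\varepsilon$.
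\end{proof}

Lastly we look just below the benign threshold, where the quadratic bound of Theorem~\ref{thm:trade} turns out to have the right order.

\begin{theorem}[Excess Error Between the Thresholds]\label{thm:between}
Suppose that $P_X$ has no atoms and that the noise rate is a constant $\eta\in(0,1/2)$. Fix $0<\delta\le\eta/2$ and let $p=\lfloor2(1-\delta)\eta n\rfloor$. For every sequence of feature maps, with high probability all interpolating $\beta$ have
\[
\cE(\beta)\ge(1-2\eta)\,\delta^2/101 .
\]
For a suitable sequence of feature maps, with high probability some interpolating $\beta$ has $\cE(\beta)\le4(1-2\eta)\,\delta^2$.
\end{theorem}

\begin{proof}
The lower bound is the second part of Theorem~\ref{thm:trade}, applied with a slightly smaller $\delta$.

For the upper bound, compose $t$ with its distribution function so that $t(x)$ is uniform, and multiply the polynomial features by $h_\star(x)$. Let $a=2\delta/\eta\le1$. Call the gap between two consecutive inputs \emph{short} if both labels are noisy and its length is at most $a/n$. The noise is independent of the inputs, and uniform spacings are normalized i.i.d.\ exponentials. So the number of short gaps, divided by $n$, tends in probability to $\eta^2(1-e^{-a})$. This limit lies strictly between $\eta^2a/2=\delta\eta$ and $\eta^2a$.

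Let $A$ be a sufficiently small neighborhood of the union of the noisy points and the short gaps. It contains no other training point. Its number of components is $K$ minus the number of short gaps, which is at most $(p-1)/2$ with high probability. Its measure is less than $\eta^2a^2=4\delta^2$ with high probability. A polynomial of degree at most $p-1$ which is negative exactly on $A$ gives the required $\beta$.
\end{proof}

\section{Conclusion}

We found the exact cost, in features, of fitting noisy labels with a linear classifier. Interpolation costs half of the total variance of the labels. Benign overfitting costs two features for each noisy label that is fitted. Neither cost can be lowered by any feature map or algorithm, and one family of features attains both for all distributions with non-atomic inputs.

The optimal classifiers change sign on very short intervals, and we make no claim that margin maximization or gradient descent finds them. It remains open whether the maximum margin classifier needs $p/n\to\infty$ for every feature map. Other open questions are the exact excess error between the two thresholds and the interpolation threshold for more than two classes.

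\appendix

\section{Missing Proofs from Section~\ref{sec:proof}}\label{app:missing}

We prove Lemma~\ref{lem:vanish} using two classical facts about intersections, which are stated and proved in Appendix~\ref{app:vk}. All fields have characteristic $2$, so no signs appear. We fix a linear order on $S$ and write $\rho v$ for $\rho\cup\{v\}$.

A vector-valued function $\Xi$ on the $j$-subsets of $S$ is a \emph{cycle} if $\sum_{v\notin\rho}\Xi(\rho v)=0$ for every $(j-1)$-subset $\rho$. Given $j$-subsets $\sigma$ and $\tau$, merge them in increasing order, listing a common element first for $\sigma$ and then for $\tau$. Put $I(\sigma,\tau)=1$ if the list alternates between the two sets, and $I(\sigma,\tau)=0$ otherwise. Disjoint sets with $I(\sigma,\tau)=1$ are said to \emph{interlace}.

Let $a_v\in\F^{2j}$ for $v\in S$, let $a_\sigma=\bigwedge_{v\in\sigma}a_v$, and identify $\bigwedge^{2j}\F^{2j}$ with $\F$ by the determinant. A \emph{stress} is an $\F$-valued function $\xi$ on $j$-subsets such that $\Xi(\sigma)=\xi(\sigma)a_\sigma$ is a cycle. Define
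\[
Q(\xi)=\sum_{\{\sigma,\tau\}\text{ interlacing}}\Xi(\sigma)\wedge\Xi(\tau),
\]
where the pairs are unordered. For $j=0$ put $Q(\xi)=\xi(\emptyset)^2$. For any stresses $\xi,\xi'$ and scalars $\lambda,\lambda'$ we have
\begin{equation}\label{eq:add}
Q(\lambda\xi+\lambda'\xi')=\lambda^2Q(\xi)+\lambda'^2Q(\xi').
\end{equation}
This is clear for $j=0$. For $j\ge1$, note that $a_\sigma\wedge a_\tau=0$ when $\sigma$ and $\tau$ meet. So the cross term is $\lambda\lambda'\sum_{\sigma,\tau}I(\sigma,\tau)\,\Xi(\sigma)\wedge\Xi'(\tau)$, which vanishes by Lemma~\ref{lem:even}.

\begin{lemma}[Anisotropy]\label{lem:aniso}
Let $(a_{iv})$ be the colored matrix of indeterminates from Section~\ref{sec:proof}, where now $j_c=0$ is allowed, and let $a_v$ be its columns. Let $\F=\F_0(a_{iv})$, where $\F_0$ is any field of characteristic $2$. If $\xi\ne0$ is a stress supported on sets with exactly $j_c$ elements of each color $c$, then $Q(\xi)\ne0$.
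\end{lemma}

\begin{proof}
We use induction on $j$, the case $j=0$ being clear. Choose $c$ with $j_c\ge1$, and order the rows so that rows $1$ and $2$ have color $c$.

\emph{Step 1: contraction.} For $v\in S_c$ define $\Pi_v:\F^{2j}\to\F^{2j-2}$ by $(\Pi_vu)_i=u_i+a_{iv}u_2/a_{2v}$ for $i\ge3$. Its kernel is spanned by $e_1$ and $a_v$, and
\begin{equation}\label{eq:det}
e_1\wedge a_v\wedge u^1\wedge\dots\wedge u^{2j-2}=a_{2v}\;\Pi_vu^1\wedge\dots\wedge\Pi_vu^{2j-2}.
\end{equation}
Put $\xi_v(\rho)=\xi(\rho v)$ for $(j-1)$-subsets $\rho$ of $S\setminus v$. This is a stress for the vectors $\Pi_va_w$, $w\ne v$. Indeed, for a $(j-2)$-subset $\kappa$ of $S\setminus v$, the element $\omega=\sum_{w\notin\kappa v}\xi(\kappa vw)\,a_{\kappa w}$ satisfies $a_v\wedge\omega=0$. So $\omega$ is a multiple of $a_v$ in the exterior algebra, and $\Pi_v$ sends it to $0$. Let $Q_v$ denote the form $Q$ for the vectors $\Pi_va_w$.

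These vectors form a colored matrix of the same kind, with $j_c$ replaced by $j_c-1$. Its nonzero entries are algebraically independent over the field generated by $\F_0$, rows $1$ and $2$, and column $v$, and they generate $\F$ over that field. By induction, $Q_v(\xi_v)\ne0$ whenever $\xi_v\ne0$. Since $j_c\ge1$, this is the case for some $v\in S_c$.

\emph{Step 2: a recursion.} We claim that
\begin{equation}\label{eq:rec}
Q(\xi)=\sum_{v\in S_c}a_{1v}\,a_{2v}\,Q_v(\xi_v).
\end{equation}
Let $\iota$ be contraction with the first coordinate, so that $\iota a_\sigma=\sum_{v\in\sigma}a_{1v}a_{\sigma\setminus v}$. Define a bilinear form on $\bigwedge^j\F^{2j}$ by $B(\omega,\omega')=e_1\wedge\iota\omega\wedge\omega'$. By the Leibniz rule,
\[
B(\omega,\omega')+B(\omega',\omega)=e_1\wedge\iota(\omega\wedge\omega')=\omega\wedge\omega'.
\]
Lemma~\ref{lem:even} gives $\sum_{\sigma,\tau}I(\sigma,\tau)B(\Xi(\sigma),\Xi(\tau))=0$. The disjoint pairs contribute $Q(\xi)$ to this sum. Pairs with two or more common elements contribute $0$. If $\sigma\cap\tau=\{v\}$, then
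\[
B(a_\sigma,a_\tau)=a_{1v}\;e_1\wedge a_v\wedge a_{\sigma\setminus v}\wedge a_{\tau\setminus v},
\]
which is symmetric in $\sigma$ and $\tau$ and vanishes unless $v\in S_c$.

For $j\ge2$, the sum $I(\sigma,\tau)+I(\tau,\sigma)$ equals $1$ if $\sigma\setminus v$ and $\tau\setminus v$ interlace, and $0$ otherwise. This is because deleting the two adjacent copies of $v$ preserves alternation, and they can be inserted into a nonempty alternating list in exactly one of their two orders. By \eqref{eq:det}, the pairs with $\sigma\cap\tau=\{v\}$ therefore contribute $a_{1v}a_{2v}Q_v(\xi_v)$. For $j=1$ the single pair $\sigma=\tau=\{v\}$ contributes the same amount. This proves \eqref{eq:rec}.

\emph{Step 3: no cancellation.} Let $\F'$ be the field generated by $\F_0$ and the entries outside row $1$, and let $\F''=\F'(a_{1w}^2:w\in S_c)$. The vectors $\Pi_va_w$ have entries in $\F'$, so their space of stresses has a basis defined over $\F'$. Expanding $\xi_v$ in this basis and using \eqref{eq:add}, we see that $Q_v(\xi_v)$ is an $\F'$-linear combination of squares. All squares lie in $\F''$, so $a_{2v}Q_v(\xi_v)\in\F''$. The elements $a_{1v}$, $v\in S_c$, are linearly independent over $\F''$. By Step 1 one of their coefficients in \eqref{eq:rec} is nonzero, and so $Q(\xi)\ne0$.
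\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vanish}]
Suppose that the conclusion fails. Then there is a nonzero linear functional $\mu$ on $\F[X]$ which vanishes on $I_\Delta+(f_1,\dots,f_{2j})$ and on all multidegrees other than $(j_1,\dots,j_m)$.

Choose a monomial $Y$ with $\mu(Y)\ne0$ whose support $\rho$ is as large as possible. We claim that $Y$ is squarefree. Otherwise $X_v^2$ divides $Y$ for some $v$. The set $\rho$ has at most $j_c$ elements of color $c$, so the columns $a_w$, $w\in\rho$, are linearly independent. Some linear combination $f$ of the $f_i$ therefore has the form $X_v+\sum_{w\notin\rho}\lambda_wX_w$. Then
\[
0=\mu(fY/X_v)=\mu(Y)+\sum_{w\notin\rho}\lambda_w\,\mu(YX_w/X_v).
\]
The monomials in the last sum have larger support than $Y$, so that sum is $0$. This is a contradiction.

Thus $\xi(\sigma)=\mu(\prod_{v\in\sigma}X_v)$ is a nonzero function on $j$-subsets, supported on faces with $j_c$ elements of each color $c$. For any $(j-1)$-subset $\rho$, applying $\mu$ to $f_i\prod_{w\in\rho}X_w$ for all $i$ shows that $\sum_{v\notin\rho}\xi(\rho v)a_v$ lies in the span of the $a_w$, $w\in\rho$. Taking the wedge product with $a_\rho$ shows that $\xi$ is a stress. By Lemma~\ref{lem:aniso}, $Q(\xi)\ne0$.

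On the other hand, $\Gamma(\sigma,\tau)=\Xi(\sigma)\wedge\Xi(\tau)$ satisfies the hypothesis of Lemma~\ref{lem:vk}, because $\Xi$ is a cycle and the product vanishes when $\sigma$ and $\tau$ meet. On the moment curve its crossing sum is $Q(\xi)$. A drawing of $\Delta$ remains a drawing after a small perturbation into general position, and there the crossing sum is $0$, since $\Gamma$ is supported on pairs of faces. Hence $Q(\xi)=0$, a contradiction.
\end{proof}

\section{The van Kampen Obstruction}\label{app:vk}

The facts in this appendix go back to van Kampen \cite{vk}. Points in $\R^{2j-2}$ are in \emph{general position} if any $2j-1$ or fewer of them are affinely independent. Two disjoint sets of points \emph{cross} if their convex hulls meet. Points with distinct parameters on the moment curve $(t,t^2,\dots,t^{2j-2})$ are in general position, and the affine dependence among any $2j$ of them has alternating signs. So two disjoint $j$-sets on this curve cross exactly when they interlace.

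\begin{lemma}[Invariance of the Crossing Sum]\label{lem:vk}
Let $j\ge1$, and let $\Gamma$ be a symmetric function on pairs of disjoint $j$-subsets of $S$ with values in a field of characteristic $2$. Suppose that $\sum_{w\notin\rho\cup\tau}\Gamma(\rho w,\tau)=0$ for all disjoint $\rho,\tau$ of sizes $j-1$ and $j$. Then the sum of $\Gamma(\sigma,\tau)$ over unordered crossing pairs is the same for all placements of $S$ in general position in $\R^{2j-2}$.
\end{lemma}

\begin{proof}
For $j=1$ there is only one placement, so let $j\ge2$. By passing through a generic third placement, it suffices to move one point $v$ to a position $v'$ such that all the points together with $v'$ are in general position. Write $\chi$ for the indicator of crossing.

Let $\rho,\tau\subseteq S\setminus v$ be disjoint, of sizes $j-1$ and $j$. The affine dependences among the $2j+1$ points of $\rho vv'\cup\tau$ form a plane, and each nonzero one has at most one zero coefficient. Those which are nonnegative on $\rho vv'$ and nonpositive on $\tau$ therefore form either $\{0\}$ or a pointed two-dimensional cone. In the second case, the members with a zero coefficient make up the two boundary rays. So the number of points whose removal leaves a crossing pair is $0$ or $2$. Modulo $2$, this says that
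\[
\chi(\rho v,\tau)+\chi(\rho v',\tau)=\sum_{w\in\rho}\chi\big((\rho\setminus w)vv',\tau\big)+\sum_{w\in\tau}\chi\big(\rho vv',\tau\setminus w\big).
\]
Multiply by $\Gamma(\rho v,\tau)$ and sum over $\rho$ and $\tau$. The left side becomes the change in the crossing sum. In the first term on the right, fix $\rho\setminus w$ and $\tau$ and sum over $w$. In the second, fix $\rho$ and $\tau\setminus w$ and sum over $w$. Both sums vanish by hypothesis.
\end{proof}

\begin{lemma}[Two Cycles Cross Evenly]\label{lem:even}
Let $j\ge1$, let $\Xi,\Xi'$ be cycles on the $j$-subsets of $S$ with values in a vector space of characteristic $2$, and let $B$ be a bilinear form on that space. Then $\sum_{\sigma,\tau}I(\sigma,\tau)\,B(\Xi(\sigma),\Xi'(\tau))=0$.
\end{lemma}

\begin{proof}
For $j=1$ the sum is $B(\sum_v\Xi(v),\sum_v\Xi'(v))=0$. For $j\ge2$ let $\bar S$ be a second copy of $S$. Define a symmetric function by $\Gamma(\sigma,\bar\tau)=B(\Xi(\sigma),\Xi'(\tau))$ for $\sigma\subseteq S$ and $\bar\tau\subseteq\bar S$, and let it be $0$ on all other pairs. It satisfies the hypothesis of Lemma~\ref{lem:vk} on $S\cup\bar S$.

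Place $S$ in order on the moment curve, with each $\bar v$ immediately after $v$. The crossing sum is then the sum in the statement. If instead all of $\bar S$ is placed after all of $S$, then no subset of $S$ interlaces a subset of $\bar S$, and the crossing sum is $0$.
\end{proof}

\begin{remark}\label{rem:cont}
The classical form of Lemma~\ref{lem:vk} is more general \cite{vk,fkt}. If $\Gamma$ is supported on pairs of faces of $\Delta$, then the crossing sum is the same for all piecewise linear maps in general position from the $(j-1)$-skeleton of $\Delta$ to $\R^{2j-2}$, each pair being counted with the parity of its number of intersection points. A continuous map under which disjoint faces have disjoint images can be approximated by such a map with the same property. So Lemma~\ref{lem:vanish} holds for continuous drawings as well. Only Remark~\ref{rem:nonlinear} uses this.
\end{remark}

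\end{document}
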